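# Operator inertia beyond one third: a two-eigenvalue law near the classical bound and for small steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kitkuan, Padcharoen and Thianwan pass the inertial term of a subgradient-extragradient method through a nonexpansive mapping $J$. We ask whether such a mapping can enlarge the admissible constant inertia for monotone problems. Let $\Theta=\varepsilon J$ be linear and self-adjoint, with $\|\Theta\|<1$ and two largest eigenvalues $\theta_1,\theta_2$. We study $x_{n+1}=(I+A)^{-1}(x_n+\Theta(x_n-x_{n-1}))$ by comparing $\frac1{1-\theta_1}+\frac1{1-\theta_2}$ with $3$. Above $3$, the iteration diverges for a skew linear $A$. Below $3$, it converges weakly to a zero of $A$, if one exists, in three settings: $A$ is any maximal monotone operator and $\|\Theta\|\le\varepsilon^*$, for an absolute constant $\varepsilon^*>1/3$; $A$ is monotone with a small Lipschitz constant, depending on $\Theta$; or $A$ is a monotone matrix. The first two results extend to averaged mappings, and the second to the unconstrained projection-contraction step. The main tool is an equipartition inequality for monotone sequences.

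*Key words and phrases.* Inertial algorithms, monotone operators, operator-valued inertia, bilinear Fourier multipliers.

## 1. INTRODUCTION

Inertial extrapolation is a standard way to speed up algorithms for variational inequalities and fixed point problems. For monotone problems, only a limited amount of it is safe. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for constant inertia $\varepsilon<1/3$. For a $\nu$-firmly nonexpansive mapping, the corresponding condition is $\varepsilon(1+\varepsilon)<\nu(1-\varepsilon)^2$; see [8, 9, 4]. Extrapolation in other directions has also been studied, as a correction for a nonlinear kernel [11] and under an on-line norm condition [13].

Recently, Kitkuan, Padcharoen and Thianwan [6] replaced the direction $x_n-x_{n-1}$ by $Jx_n-Jx_{n-1}$, with $J$ nonexpansive. Their safeguard forces this term to vanish faster than the viscosity weight, so the structure of $J$ plays no part in their analysis. This suggests a question: *without the safeguard, can a suitable $J$ of norm one carry more inertia than the identity?*

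We show that it can, but in only one direction. We take $\Theta=\varepsilon J$ constant, linear and self-adjoint, with $\|\Theta\|<1$, and we omit the viscosity term. For resolvents, the condition that replaces $\varepsilon<1/3$ is

$$\frac1{1-\theta_1}+\frac1{1-\theta_2}<3, \tag{1.1}$$

where $\theta_1\ge\theta_2$ are the two largest eigenvalues of $\Theta$ (min-max values in infinite dimensions). For a rank-one orthogonal projection $J$, it reads $\varepsilon<1/2$.

Our contributions are the following; the convergence statements assume that a solution exists.

- First, there is an absolute constant $\varepsilon^*>1/3$ such that (1.1) and $\|\Theta\|\le\varepsilon^*$ give weak convergence for every maximal monotone operator and every fixed step size. We do not compute $\varepsilon^*$.
- Second, the whole range (1.1) is admissible for Lipschitz monotone operators when the step is small enough.
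- Third, the reverse strict inequality produces unbounded iterates, however small the step.
- Finally, for monotone matrices and unrestricted fixed steps, the non-strict form of (1.1) is necessary and sufficient.

The first three results are proved for every $\nu>0$, with the appropriate form of (1.1). To our knowledge, the first is the only result that allows constant unsafeguarded inertia above $1/3$, in any direction, in this iteration for all maximal monotone operators.

The usual quadratic Lyapunov arguments cannot reach this range. They would apply equally to $\Theta\oplus\Theta$, which violates (1.1) strictly once $\theta_1>1/3$. We use instead the monotonicity inequalities between all pairs of iterates, to show that a slow trajectory cannot put much more than half of its kinetic energy in one direction. The lagged inequalities and the homotopy argument come from robust control [14, 10]; see [7] for their use in optimization. The multiplier estimates are elementary cases of those in [3]. A second singular value appears for a related reason in the real stability radius of a matrix [12].

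Section 2 collects the tools, and Section 3 contains the main results. Section 4 gives examples, Section 5 treats the projection-contraction step of [6], and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $X$ is a real Hilbert space with $\dim X\ge2$, and $\nu>0$. A mapping $S:X\to X$ is *$\nu$-firmly nonexpansive* if

$$\|Sp-Sq\|^2\le\|p-q\|^2-\nu\|(p-Sp)-(q-Sq)\|^2,\qquad p,q\in X.$$

This says that $(1+\nu)S-\nu I$ is nonexpansive, because

$$\|p\|^2-\|(1+\nu)y-\nu p\|^2=(1+\nu)\big(\|p\|^2-\|y\|^2-\nu\|p-y\|^2\big). \tag{2.1}$$

Resolvents of maximal monotone operators have $\nu=1$. If $F$ is nonexpansive and $0<\sigma<1$, then $(1-\sigma)I+\sigma F$ has $\nu=(1-\sigma)/\sigma$. Define

$$g(t)=\frac{t(1+t)}{1-t}-\nu(1-t)=\frac2{1-t}-3+(1-\nu)(1-t),\qquad -1\le t<1.$$

This function is convex, with $g(-1)=-2\nu$ and $g(0)=-\nu$. Its only zero $\varepsilon_\nu\in(0,1)$ is the classical inertia bound, and $\varepsilon_1=1/3$.

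**Definition 2.1.** For a bounded self-adjoint $G$, let
$$\operatorname{tr}_2G=\sup\{\langle Ge,e\rangle+\langle Ge',e'\rangle:\ e,e'\text{ orthonormal}\}.$$

From now on $\Theta$ is self-adjoint, $\|\Theta\|<1$, and $R=I-\Theta$. For $\nu=1$, the inequality $\operatorname{tr}_2g(\Theta)<0$ is (1.1).

**Lemma 2.1.** *Suppose that $\operatorname{tr}_2g(\Theta)<0$ and $g(\Theta)\le g_0I$, with $g_0>0$. There are $m>0$ and $\lambda\in[0,2g_0]$ such that*

$$g(r\Theta)\le r\lambda E-mI,\qquad 0\le r\le1, \tag{2.2}$$

*where either $\lambda=0$ and $E=0$, or $E=2e\otimes e-I$ for a unit eigenvector $e$ of $\Theta$.*

*Proof.* Write $\operatorname{tr}_2g(\Theta)=-2m_0$. The spectral subspace of $g(\Theta)$ for $(-m_0,\infty)$ has dimension at most one. Hence either $g(\Theta)\le-mI$ for some $m>0$, and we take $\lambda=0$, or $g(\Theta)$ has a simple eigenvalue $g_1\in[0,g_0]$.

In the second case, its unit eigenvector $e$ is an eigenvector of $\Theta$, and $g(\Theta)\le-2m_0-g_1$ on $e^\perp$. Take $m=\min\{m_0,g_0\}$ and $\lambda=g_1+m$. This proves (2.2) for $r=1$. For other $r$, use $g(rt)\le rg(t)-(1-r)\nu$ and replace $m$ by $\min\{m,\nu\}$. □

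We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $\ell^2=\ell^2(\mathbb Z;X)$, and put $\hat x(\varphi)=\sum_nx_ne^{-in\varphi}$. Let $D^s$ and $W$ be the Fourier multipliers with symbols

$$d(\varphi)^s=|1-e^{-i\varphi}|^s,\qquad W(\varphi)=(1-e^{-i\varphi})(I-e^{-i\varphi}\Theta).$$

Thus $\|Dx\|_2^2=\sum\|x_n-x_{n-1}\|^2$ and $(Wx)_n=x_n-x_{n-1}-\Theta(x_{n-1}-x_{n-2})$. Direct calculation gives

$$W+W^*=d^2(I-3\Theta+d^2\Theta),\qquad W^*W=d^2(R^2+d^2\Theta). \tag{2.3}$$

The sign $\lesssim$ denotes an inequality up to a constant factor.

**Definition 2.2.** A pair $(v,a)$ of sequences in $\ell^2$ is *monotone* if
$$\mu(n,n'):=\langle a_n-a_{n'},v_n-v_{n'}\rangle\ge0\qquad\text{for all } n,n'\in\mathbb Z.$$

**Lemma 2.2.** *For each $s\in(0,1]$, every monotone pair satisfies*
$$0\le\sum_{n\ne n'}|n-n'|^{-1-s}\mu(n,n')\lesssim\langle a,D^sv\rangle_2 .$$
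*Moreover, $D^s$ has a summable convolution kernel.*

*Proof.* The Fourier series of $|2\sin(\varphi/2)|^s$ gives

$$d^s=\sum_{l\ge1}c_l|1-e^{il\varphi}|^2,\qquad c_l=\frac{\Gamma(1+s)\sin(\pi s/2)}{\pi}\,\frac{\Gamma(l-s/2)}{\Gamma(l+1+s/2)}\asymp l^{-1-s}.$$

By Parseval's identity, $\langle a,D^sv\rangle_2=\sum_lc_l\sum_n\mu(n,n+l)$. □

On the complexification of $X$, we write $y\cdot y'$ for the *bilinear* extension of the inner product and $\langle y,y'\rangle$ for the Hermitian one. Functions of $\Theta$ are symmetric for the bilinear form. For a scalar or operator-valued function $k(\varphi,\psi)$, put

$$\check k(n,n')=\frac1{4\pi^2}\iint k\,e^{i(n\varphi+n'\psi)}\,d\varphi\, d\psi,\qquad B_k(y,y')_t=\sum_{n,n'}\big(\check k(t-n,t-n')y_n\big)\cdot y'_{n'} .$$

**Lemma 2.3.** *Let $0<\beta\le1$. Let $k$ be smooth and supported in a square of side $O(\beta)$ inside $(0,\pi)^2$. Suppose that $k$ has size $K$, meaning that $\|\partial^\alpha k\|\lesssim K\beta^{-|\alpha|}$ for $|\alpha|\le6$. Then*

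$$\sum_t|B_k(y,y')_t|\lesssim K\|y\|_2\|y'\|_2,\qquad \sum_t\|\check k(t-n,t-n')\|\lesssim\frac{K\beta}{(1+\beta|n-n'|)^3}.$$

*Proof.* Integration by parts gives $\|\check k(n,n')\|\lesssim K\beta^2(1+\beta|n|)^{-3}(1+\beta|n'|)^{-3}$. Hence $\sum\|\check k\|\lesssim K$, and the first bound follows from the Cauchy–Schwarz inequality in $t$. For the second, one of $|t-n|$ and $|t-n'|$ is at least $|n-n'|/2$. □

**Lemma 2.4.** *Let $b_n=x_n-x_{n-1}$ and $p_n=x_n+\Theta b_n$. Suppose that $\|x_{n+1}-z\|\le\|p_n-z\|$ for all $n\ge1$ and all $z$ in a nonempty set $\Omega$. Then, with a constant depending only on $\|\Theta\|$,*

$$\sup_n\|x_n-z\|^2\lesssim\|x_0-z\|^2+\|x_1-z\|^2+\sum_n\|b_n\|^2 .$$

*If the sum is finite and every weak cluster point lies in $\Omega$, then $\{x_n\}$ converges weakly.*

*Proof.* Put $U_n=\|x_n-z\|^2-\langle\Theta(x_{n-1}-z),x_{n-1}-z\rangle$. Expanding $\|p_n-z\|^2$ gives

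$$U_{n+1}-U_n=\langle\Theta b_n,b_n\rangle+\|\Theta b_n\|^2-\big(\|p_n-z\|^2-\|x_{n+1}-z\|^2\big)\le2\|b_n\|^2. \tag{2.4}$$

Thus $\|x_n-z\|^2\le\|\Theta\|\,\|x_{n-1}-z\|^2+U_1+2\sum_j\|b_j\|^2$, which proves the bound. If the sum is finite, then $U_n$ converges and $b_n\to0$. Hence $\langle R(x_n-z),x_n-z\rangle$ converges for each $z\in\Omega$. Apply Opial's lemma [2, Lemma 2.47] with the inner product $\langle R\,\cdot,\cdot\rangle$. □

## 3. MAIN RESULTS

We always assume $(C_1)$. For convergence we add either $(C_2)$ or $(C_3)$.

- $(C_1)$ The operator $\Theta$ is linear and self-adjoint, and $\|\Theta\|<1$.
- $(C_2)$ $S_n=S$ is $\nu$-firmly nonexpansive, and $\Omega=\operatorname{Fix}(S)\ne\emptyset$.
- $(C_3)$ There is a monotone $\ell$-Lipschitz mapping $A:X\to X$ with $\Omega=A^{-1}(0)\ne\emptyset$. The mappings $S_n$ are continuous and satisfy, for $p\in X$ and $z\in\Omega$,
$$\|p-S_np-Ap\|\le\ell\|Ap\|,\qquad\|S_np-z\|^2\le\|p-z\|^2-(\nu-\ell)\|p-S_np\|^2 .$$

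Condition $(C_3)$ describes small steps. For instance, it holds with $A=I-S$ when $(C_2)$ holds and $I-S$ is $\ell$-Lipschitz. This includes the resolvent of a monotone $\ell$-Lipschitz mapping with a zero.

**Algorithm 1**

**Initialization:** Choose $x_0,x_1\in X$.

**Step 1:** Compute $p_n=x_n+\Theta(x_n-x_{n-1})$.

**Step 2:** Compute $x_{n+1}=S_np_n$, increase $n$ by one, and repeat.

The first lemma is the equipartition inequality. For $\tau=0$, its left side is the kinetic energy along $e$ minus the kinetic energy in $e^\perp$, both weighted by $R$.

**Lemma 3.1.** *Fix $\kappa\in\mathbb R$, $\bar\varepsilon<1$ and $(s,\gamma)\in\{(1,1),(\frac13,\frac32)\}$. There is $C=C(\kappa,\bar\varepsilon)$ with the following property. Let $\|\Theta\|\le\bar\varepsilon$, let $e$ be a unit eigenvector of $\Theta$, and let $E=2e\otimes e-I$. Given $x,a\in\ell^2$, put $v=x+\kappa a$ and $h=a+Wx$. If $(v,a)$ is monotone, then for $\tau\in\{0,s\}$,*

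$$\langle RED^{2+\tau}x,x\rangle_2\le C\Big(\langle D^{1+2\gamma}x,x\rangle_2+\langle a,D^sv\rangle_2+\|h\|_2\|Dx\|_2+\|h\|_2^2\Big).$$

*Proof.* For a complex vector $z=z_1e+z_\perp$, with $z_\perp\perp e$, we have $z\cdot z=z_1^2+z_\perp\cdot z_\perp$. Therefore

$$\langle Ez,z\rangle=|z_1|^2-\|z_\perp\|^2\le|z\cdot z|. \tag{3.1}$$

This is where we use that only one direction is distinguished. We apply (3.1) to pieces of $x$ with positive frequencies.

**Step 1: The bilinear symbol.** Let
$$\Phi(\varphi,\psi)=W(\varphi)+W(\psi)-2\kappa W(\varphi)W(\psi).$$
With $Q=R/2-\Theta$, we have $W(\varphi)=i\varphi R+\varphi^2Q+O(\varphi^3)$. Up to terms of third order, $\Phi$ therefore equals

$$i(\varphi+\psi)R+\tfrac12(\varphi+\psi)^2(Q+\kappa R^2)+\tfrac12(\varphi-\psi)^2(Q-\kappa R^2).$$

Put $H=-\frac12R^{-1}(Q+\kappa R^2)$ and $P(\varphi)=R^{1/2}e^{i\varphi H}$. Then $P^*EP=RE$, and

$$\Phi(\varphi,\psi)=i(\varphi+\psi)P(\varphi)P(\psi)+\Xi(\varphi,\psi). \tag{3.2}$$

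Here $\Xi$ is the sum of $\frac12(\varphi-\psi)^2(Q-\kappa R^2)$ and a smooth function that is $O(|\varphi|^3+|\psi|^3)$ at the origin. All derivative bounds are uniform in $\Theta$.

**Step 2: Frequency bands.** Choose a smooth real $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. Choose a smooth $\tilde\chi$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $\varphi>0$, let $w(\varphi)=-\log\varphi$ if $\gamma=1$, and $w(\varphi)=\varphi^{-1/2}$ if $\gamma=\frac32$. For $j\ge3$ set

$$\chi_j=\chi(w-j),\qquad\tilde\chi_j=\tilde\chi(w-j),\qquad\varphi_j=w^{-1}(j),\qquad\beta_j=\varphi_j^\gamma,$$

with both functions extended by zero to $\varphi\le0$.

The intervals $I_j=w^{-1}([j-2,j+2])\subset(0,1]$ have bounded overlap and lengths $\asymp\beta_j$. On $I_j$ we have $\varphi\asymp\varphi_j$ and $|\chi_j^{(l)}|\lesssim\beta_j^{-l}$. Since $\varphi_j^3\le\beta_j^2$ and $\varphi_j^2\le\beta_j$, Step 1 gives $\|\partial^\alpha\Xi\|\lesssim\beta_j^{2-|\alpha|}$ on $I_j^2$.

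Define
$$f_j=\chi_jd^{1+\tau/2},\qquad k_j(\varphi,\psi)=\frac{f_j(\varphi)f_j(\psi)}{i(\varphi+\psi)},\qquad \hat z^j=f_jP\hat x .$$
In the sense of Lemma 2.3 with $\beta=\beta_j$, the symbol $k_j$ has size $\varphi_j$, and $k_j\Xi$ has size $\varphi_j\beta_j^2$.

**Step 3: An identity in each band.** Since $k_j$ vanishes on both axes, the rows and columns of $\check k_j$ sum to zero. Thus $\check k_j$ annihilates the terms $a_n\cdot v_n$ and $a_{n'}\cdot v_{n'}$ of $\mu(n,n')$, and

$$Y^j_t:=\sum_{n,n'}\check k_j(t-n,t-n')\mu(n,n')=-B_{k_j}(a,v)_t-B_{k_j}(v,a)_t .$$

Substitute $v=x+\kappa a$ and $a=h-Wx$, and put $y=x-2\kappa Wx+\kappa h$. The right side becomes $B_{k_j\Phi}(x,x)_t-2B_{k_j}(h,y)_t$. By (3.2),

$$z^j_t\cdot z^j_t=Y^j_t+2B_{k_j}(h,y)_t-B_{k_j\Xi}(x,x)_t . \tag{3.3}$$

**Step 4: Summation.** In the last two terms of (3.3), we may apply the multiplier $\tilde\chi_j$ to both arguments without changing the value. Lemma 2.3, bounded overlap and the Cauchy–Schwarz inequality then give

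$$\sum_{j,t}|B_{k_j}(h,y)_t|\lesssim\|h\|_2\|Dx\|_2+\|h\|_2^2,\qquad\sum_{j,t}|B_{k_j\Xi}(x,x)_t|\lesssim\langle D^{1+2\gamma}x,x\rangle_2 .$$

For every $l\ge1$,
$$\sum_j\frac{\varphi_j\beta_j}{(1+\beta_jl)^3}\lesssim\int_0^\infty\frac{\varphi\,d\varphi}{(1+l\varphi^\gamma)^3}\lesssim l^{-2/\gamma}=l^{-1-s}.$$
As $\mu\ge0$ and $\mu(n,n)=0$, Lemmas 2.3 and 2.2 yield $\sum_{j,t}|Y^j_t|\lesssim\langle a,D^sv\rangle_2$.

By (3.1) and (3.3), the required bound therefore holds for

$$\sum_{j,t}\langle Ez^j_t,z^j_t\rangle=\frac1{2\pi}\int_0^\pi\Big(\sum_j\chi_j^2\Big)d^{2+\tau}\langle RE\hat x,\hat x\rangle\,d\varphi .$$

The function $\langle RE\hat x,\hat x\rangle$ is even because $x$ is real. Also, $\sum_j\chi_j^2$ is at most $1$ and equals $1$ on $(0,\varphi_3]$. Hence the last expression differs from $\frac12\langle RED^{2+\tau}x,x\rangle_2$ by $O(\langle D^{1+2\gamma}x,x\rangle_2)$. □

Lemma 3.1 concerns square-summable sequences, so we need a way to pass to arbitrary iterates. Translate so that $0\in\Omega$. A *forced orbit* of $(S_n,\Theta)$ is a pair $(x,h)$ of sequences that vanish for $n\le1$ and satisfy

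$$x_{n+1}=S_n\big(x_n+\Theta(x_n-x_{n-1})+h_{n+1}\big),\qquad n\ge1 .$$

With $a=h-Wx$, this reads $x_n=S_{n-1}(x_n+a_n)$ for $n\ge2$. For $x,h\in\ell^2$ and $\nu'>0$, put

$$\mathcal E_{\nu'}=\|x+a\|_2^2-\|x\|_2^2-\nu'\|a\|_2^2,\qquad \mathcal R=\|h\|_2\|Dx\|_2+\|h\|_2^2 .$$

Let $\kappa=(1-\nu)/2$ and $v=x+\kappa a$. Then $\mathcal E_\nu=2\langle a,v\rangle_2$, and (2.3) gives, for $0\le\tau\le1$,

$$2\langle a,D^\tau v\rangle_2=\big\langle(Rg(\Theta)-\nu\Theta D^2)D^{2+\tau}x,x\big\rangle_2+2\langle h,D^\tau x\rangle_2+O(\mathcal R). \tag{3.4}$$

**Lemma 3.2.** *Let the mappings $S_n$ be continuous, with $\|S_np\|^2\le\|p\|^2-\nu'\|p-S_np\|^2$. Put*
$$S_n^t=(1-t)S_n+\frac{t\nu'}{1+\nu'}I .$$
*Suppose that there are $c,C>0$ and a convolution $M$ with summable kernel such that*

$$\mathcal E_{\nu'}+c\|Dx\|_2^2\le2\langle h,Mx\rangle_2+C\|h\|_2^2 \tag{3.5}$$

*for all small $t>0$, all $r\in[0,1]$, and all square-summable forced orbits of $(S^t_n,r\Theta)$. Then every sequence generated by Algorithm 1 satisfies $\sum\|x_n-x_{n-1}\|^2<\infty$.*

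*Proof.* **Claim 1.** *For fixed small $t$, a forced orbit of $(S^t_n,r\Theta)$ with $h\in\ell^2$ has $x\in\ell^2$.*

We have $(1+\nu')S^t_n-\nu'I=(1-t)((1+\nu')S_n-\nu'I)$. Put $t'=t/(1+\nu')$. By (2.1),
$$\|S_n^tp\|\le(1-t')\|p\|,\qquad \mathcal E_{\nu'}\ge t'\|x\|_2^2 .$$
The first inequality proves the claim for $r=0$. The second, with (3.5), gives $\|x\|_2\le K\|h\|_2$ for square-summable orbits, with $K$ independent of $r$.

Suppose that the claim holds for $r$, and let $\|\cdot\|_{\le N}$ be the $\ell^2$ norm over the indices $n\le N$. Truncating $h$ after time $N$ does not change $x$ up to that time. Hence $\|x\|_{\le N}\le K\|h\|_{\le N}$ for every forced orbit with parameter $r$.

An orbit with parameter $r'$ is an orbit with parameter $r$ and forcing $h_n+(r'-r)\Theta(x_{n-1}-x_{n-2})$. It therefore satisfies
$$\|x\|_{\le N}\le K\|h\|_2+2K|r'-r|\,\|x\|_{\le N}.$$
This proves the claim for $|r'-r|\le1/(4K)$, and finitely many such steps cover $[0,1]$.

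**Claim 2.** *The increments of Algorithm 1 are square summable.*

Fix $x_0,x_1$, and let $x^t$ be generated from them by $S^t_n$ and $\Theta$. Let $\tilde x_n=x^t_n$ for $n\ge2$, and $\tilde x_n=0$ otherwise. This is a forced orbit whose only nonzero forcing terms are $h_2=x_1+\Theta(x_1-x_0)$ and $h_3=-\Theta x_1$. By Claim 1, (3.5) and Lemma 2.4,

$$\|D\tilde x\|_2^2\lesssim1+\sup_n\|\tilde x_n\|\lesssim1+\|D\tilde x\|_2,$$

with constants independent of $t$. So $\|D\tilde x\|_2$ stays bounded as $t\to0$. By continuity, $x^t_n\to x_n$ for each $n$, and Fatou's lemma completes the proof. □

**Theorem 3.1.** *For every $\nu>0$ there is $\varepsilon^*_\nu>\varepsilon_\nu$, depending only on $\nu$, with the following property. If $(C_1)$ and $(C_2)$ hold, $\|\Theta\|\le\varepsilon_\nu^*$ and $\operatorname{tr}_2g(\Theta)<0$, then Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof.* The affine function $\nu(1+t)-t$ is positive at $t=-1$. It is also positive at $t=\varepsilon_\nu$, since $\nu>\varepsilon_\nu$. Choose $\bar\varepsilon\in(\varepsilon_\nu,1)$ and $c_1>0$ such that
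$$(1+t)(\nu(1+t)-t)\ge c_1\qquad\text{for }|t|\le\bar\varepsilon .$$
Let $C$ be the constant of Lemma 3.1 for $\bar\varepsilon$ and $\kappa=(1-\nu)/2$. Since $g(\varepsilon_\nu)=0$, we can choose $\varepsilon_\nu^*\in(\varepsilon_\nu,\bar\varepsilon]$ so that $\lambda_0=2g(\varepsilon^*_\nu)>0$ satisfies

$$\lambda_0C\le1,\qquad\lambda_0(2+8C)\le c_1/2 .$$

By convexity, $g(\Theta)\le g(\varepsilon_\nu^*)I$. So Lemma 2.1 applies with $\lambda\le\lambda_0$.

We verify (3.5) with $\nu'=\nu$. Each $S^t$ is $\nu$-firmly nonexpansive and fixes $0$. By (2.2), we may write $\Theta,\lambda$ for $r\Theta,r\lambda$ and assume that $G:=\lambda E-g(\Theta)\ge mI$, with $m$ independent of $r$.

Consider a square-summable forced orbit. The $\nu$-firm nonexpansiveness of $S^t$, applied to $x_n+a_n$ and $x_{n'}+a_{n'}$, says exactly that $(v,a)$ is monotone. Put
$$\Lambda=\langle a,D^{1/3}v\rangle_2\ge0,\qquad M=I+D^{1/3}.$$
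Add (3.4) for $\tau=0$ and $\tau=\frac13$. If $\lambda>0$, bound the two terms containing $\lambda E$ by Lemma 3.1 with $(s,\gamma)=(\frac13,\frac32)$. We obtain

$$\mathcal E_\nu+2\Lambda+\big\langle(RG+\nu\Theta D^2)MD^2x,x\big\rangle_2\le2\lambda C\big(\|D^2x\|_2^2+\Lambda\big)+2\langle h,Mx\rangle_2+O(\mathcal R).$$

Since $\lambda C\le1$ and $M\ge I$, it follows that

$$\mathcal E_\nu+\big\langle[RG+(\nu\Theta-2\lambda C)D^2]MD^2x,x\big\rangle_2\le2\langle h,Mx\rangle_2+O(\mathcal R).$$

The symbol in square brackets is affine in $d^2\in[0,4]$. At $d^2=0$ it is $RG\ge(1-\bar\varepsilon)mI$, since $R$ and $G$ commute. At $d^2=4$ it is

$$(I+\Theta)\big(\nu(I+\Theta)-\Theta\big)+\lambda RE-8\lambda CI\ge\tfrac12c_1I .$$

It is therefore uniformly positive, and Young's inequality applied to $\mathcal R$ gives (3.5).

By Lemma 3.2, the increments of Algorithm 1 are square summable. Hence $p_n-x_n\to0$ and $p_n-Sp_n\to0$. Since $I-S$ is demiclosed at zero [2], all weak cluster points lie in $\Omega$. Lemma 2.4 gives weak convergence. □

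**Theorem 3.2.** *Assume $(C_1)$ and $\operatorname{tr}_2g(\Theta)<0$. There is $\ell\in(0,\frac12]$, depending only on $\Theta$ and $\nu$, such that Algorithm 1 converges weakly to a point of $\Omega$ whenever $(C_3)$ holds with this $\ell$.*

*Proof.* Fix $\lambda,m,E$ from Lemma 2.1, and let $\ell\le\frac12\min\{1,\nu\}$. We verify (3.5) with $\nu'=\nu-\ell$, $M=I$ and $t\le\ell$. We again write $\Theta,\lambda$ for $r\Theta,r\lambda$. The constants below do not depend on $\ell$, $t$ or $r$.

The mapping $A^t=(1-t)A+\frac t{1+\nu'}I$ is monotone and $2\ell$-Lipschitz. Since $\langle Ap,p\rangle\ge0$,
$$\|p-S^t_np-A^tp\|\le(1-t)\ell\|Ap\|\le\ell\|A^tp\| .$$

For a square-summable forced orbit, put $a'_n=A^tx_n$ and $h'=a'+Wx$. The pair $(x,a')$ is monotone. The last inequality at $p=x_n+a_n$ gives $\|a_n-A^tp\|\le2\ell\|a_n\|$, so $\|a_n'-a_n\|\le4\ell\|a_n\|$. Consequently,

$$\|h'\|_2\lesssim\ell\|Dx\|_2+\|h\|_2,$$
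$$\|D^2x\|_2\lesssim\|DWx\|_2\le\|Da'\|_2+2\|h'\|_2\lesssim\ell\|Dx\|_2+\|h\|_2 .$$

By (2.3),
$$\langle a',Dx\rangle_2=\langle h',Dx\rangle_2+O(\langle D^3x,x\rangle_2),$$
and $\langle D^3x,x\rangle_2\le\|Dx\|_2\|D^2x\|_2$. If $\lambda>0$, apply Lemma 3.1 to $(x,a')$, with its parameters $\kappa=\tau=0$ and $s=\gamma=1$. This gives

$$\langle RED^2x,x\rangle_2\lesssim\ell\|Dx\|_2^2+\mathcal R .$$

Now $\mathcal E_{\nu'}=\mathcal E_\nu+\ell\|a\|_2^2$. Using (2.2) and (3.4) with $\tau=0$, we find

$$\mathcal E_{\nu'}+m\langle RD^2x,x\rangle_2\le2\langle h,x\rangle_2+O\big(\ell\|Dx\|_2^2+\mathcal R\big).$$

For small $\ell$, Young's inequality yields (3.5).

By Lemma 3.2, the increments of Algorithm 1 are square summable, so $Ap_n\to0$. A continuous monotone mapping on $X$ is maximal monotone, and its graph is sequentially weak-strong closed [2]. Hence all weak cluster points lie in $\Omega$, and Lemma 2.4 applies. □

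The next result shows that the spectral condition in both theorems is sharp, apart from the case of equality.

**Theorem 3.3.** *Assume $(C_1)$ and $\operatorname{tr}_2g(\Theta)>0$. There is a skew-adjoint operator $A_0$ of rank two with the following property. Let $S=S^\omega$, for small $\omega>0$, be mappings such that*

$$p-Sp\in\operatorname{ran}A_0,\qquad\|p-Sp-\omega A_0p\|\le C_0\omega^2\|p\|,\qquad\|Sp\|^2=\|p\|^2-\nu\|p-Sp\|^2, \tag{3.6}$$

*with $C_0$ fixed. Then, for all sufficiently small $\omega$, Algorithm 1 with $S_n=S$ generates an unbounded sequence.*

*In particular, this holds for $S=(I-\kappa\omega A_0)(I+(1-\kappa)\omega A_0)^{-1}$, where $\kappa=(1-\nu)/2$. This linear mapping satisfies $(C_2)$, and it satisfies $(C_3)$ for any given $\ell>0$ once $\omega$ is small.*

*Proof.* Choose orthonormal $e,e'$ with $\langle g(\Theta)e,e\rangle+\langle g(\Theta)e',e'\rangle=2\gamma_0>0$. Let $\Pi$ be their span. Let $Z$ be the rotation of $\Pi$ by $\pi/2$, extended by zero on $\Pi^\perp$, and put $A_0=R^{1/2}ZR^{1/2}$. Define

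$$a_n=p_n-Sp_n,\qquad b_n=x_n-x_{n-1},$$
$$\zeta_n=R^{-1/2}(x_n-\Theta x_{n-1}),\qquad c_n=b_n+\omega R^{-1/2}Z\zeta_n .$$

Then $\zeta_{n+1}=\zeta_n-R^{-1/2}a_n$ and $b_{n+1}=\Theta b_n-a_n$. Choose $x_0,x_1$ so that $\zeta_1=e$ and $c_1=0$. By (3.6), $\zeta_n\in\Pi$ for all $n$.

As long as $\|c_n\|\le\omega\|\zeta_n\|$, each of $x_{n-1},x_n,p_n$ equals $R^{-1/2}\zeta_n+O(\omega\|\zeta_n\|)$. Thus $a_n=\omega R^{1/2}Z\zeta_n+O(\omega^2\|\zeta_n\|)$, and

$$\zeta_{n+1}=\zeta_n-\omega Z\zeta_n+O(\omega^2\|\zeta_n\|),\qquad c_{n+1}=\Theta c_n+O(\omega^2\|\zeta_n\|).$$

Since $\|\Theta\|<1$, induction gives $c_n=O(\omega^2\|\zeta_n\|)$ uniformly in $n$, when $\omega$ is small.

The quantity $U_n$ in (2.4), with $z=0$, therefore satisfies

$$U_n=(1+O(\omega))\|\zeta_n\|^2,\qquad U_{n+1}-U_n=\omega^2\langle g(\Theta)Z\zeta_n,Z\zeta_n\rangle+O(\omega^3\|\zeta_n\|^2).$$

Let $t_n$ be the polar angle of $\zeta_n$ in $\Pi$. Then $t_{n+1}=t_n-\omega+O(\omega^2)$, and there are constants $\gamma_1,\gamma_2$ with

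$$\log(U_{n+1}/U_n)=\omega^2\big(\gamma_0+\gamma_1\cos(2t_n+\gamma_2)\big)+O(\omega^3).$$

Over any $\lfloor\pi/\omega\rfloor$ consecutive indices, the cosines sum to $O(1)$. On each such block, $\log U_n$ increases by $\pi\gamma_0\omega+O(\omega^2)$. Hence $U_n\to\infty$.

For the last assertion, write $p=y+(1-\kappa)\omega A_0y$, so that $Sp=y-\kappa\omega A_0y$. Since $\langle A_0y,y\rangle=0$, (3.6) follows. Linearity gives $(C_2)$, and $(C_3)$ holds with $A=I-S$. □

**Corollary 3.1.** *There is an absolute constant $\varepsilon^*\in(\frac13,\frac12)$ with the following property. Let $\Theta$ be self-adjoint with $\|\Theta\|\le\varepsilon^*$, and consider*

$$x_{n+1}=(I+A)^{-1}\big(x_n+\Theta(x_n-x_{n-1})\big). \tag{3.7}$$

*If $\operatorname{tr}_2(I-\Theta)^{-1}<3$, then (3.7) converges weakly to a zero of $A$ for every maximal monotone $A$ that has one. This applies in particular to $\Theta=\varepsilon^*e\otimes e$ for any unit vector $e$. If $\operatorname{tr}_2(I-\Theta)^{-1}>3$, then (3.7) has an unbounded solution for some skew-adjoint $A$.*

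*Proof.* Take $\nu=1$ in Theorems 3.1 and 3.3, and $\varepsilon^*=\min\{\varepsilon_1^*,2/5\}$. □

For matrices, neither restriction is needed, and the case of equality can be decided.

**Theorem 3.4.** *Let $X=\mathbb R^N$, and let $\Theta$ satisfy $(C_1)$, with eigenvalues $\theta_1\ge\dots\ge\theta_N$. The iteration (3.7) converges to a zero of $A$ for every monotone matrix $A$ and all starting points if and only if*
$$\frac1{1-\theta_1}+\frac1{1-\theta_2}\le3 .$$

*Proof.* Take $\nu=1$. Necessity follows from Theorem 3.3. For sufficiency, note that $g(\theta_1)+g(\theta_j)\le0$ and $\theta_j\le\frac13$ for $j\ge2$. We work in an orthonormal eigenbasis of $\Theta$.

**Claim 1.** *The matrix $A+W(\varphi)$ is invertible whenever $d(\varphi)\ne0$.*

Let $w_j\ne0$ be the diagonal entries of $W(\varphi)$. By (2.3),
$$c_j:=\frac{\operatorname{Re}w_j}{|w_j|}=\frac d2F_j,\qquad F_j=\frac{1-3\theta_j+\theta_jd^2}{\sqrt{(1-\theta_j)^2+\theta_jd^2}} .$$
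For $j\ge2$, the numerator is positive and $F_j\ge-g(\theta_j)-d^2/2$. To see the latter, bound the denominator above by $1-\theta_j$ if $\theta_j\le0$, and by $1-\theta_j+\theta_jd^2$ if $\theta_j>0$. If $c_1<0$, then $\theta_1>\frac13$ and
$$F_1\ge\frac{1-3\theta_1+\theta_1d^2}{1-\theta_1}>-g(\theta_1)+\frac{d^2}2 .$$
In all cases, $c_j>0$ and $c_1+c_j>0$ for $j\ge2$.

Suppose that $(A+W(\varphi))y=0$, and put $t_j=|w_j||y_j|^2$. The Cauchy–Schwarz inequality for the real positive semidefinite matrix $A+A^T$ gives $|Ay\cdot y|\le\operatorname{Re}\langle Ay,y\rangle$. That is,
$$\Big|\sum_jw_jy_j^2\Big|\le-\sum_jc_jt_j .$$
If $c_1>0$, this forces $y=0$. Otherwise $c=-c_1\in[0,1)$, and
$$c\Big(t_1-\sum_{j\ge2}t_j\Big)\le\Big|\sum_jw_jy_j^2\Big|\le ct_1-\sum_{j\ge2}c_jt_j .$$
Since $c_j>c$, we get $t_j=0$ for $j\ge2$. Then $t_1\le ct_1$, so $y=0$.

**Claim 2.** *The powers of the iteration matrix of (3.7), acting on $(x_n,x_{n-1})$, converge.*

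By Claim 1, its only possible eigenvalue of modulus one is $1$, with eigenvectors $(y,y)$, $y\in\ker A$. A Jordan chain would give a solution $x_n=y_0+ny_1$ with $0\ne y_1\in\ker A$ and $Ay_0+Ry_1=0$. A monotone matrix satisfies $\ker A=\ker A^T$, so $\langle Ry_1,y_1\rangle=0$, which is impossible. Thus the eigenvalue $1$ is semisimple, with multiplicity $\dim\ker A$.

By convexity of $g$, all of this holds for $r\Theta$, $0\le r\le1$. The other eigenvalues vary continuously with $r$ and never meet the unit circle. They lie inside it at $r=0$, hence also at $r=1$. So the iterates converge, and their limit lies in $\ker A$. □

## 4. EXAMPLES

**Example 4.1.** Let $\nu=1$ and $\Theta=\varepsilon J$. Table 1 lists the value of $\varepsilon$ at which equality holds in (1.1). It is the threshold for monotone matrices and for small steps with Lipschitz monotone operators. For arbitrary maximal monotone operators, Corollary 3.1 gives convergence when $\varepsilon$ is below both this value and $\varepsilon^*$.

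TABLE 1. Critical inertia for some self-adjoint $J$ of norm one.

| $J$ | Critical $\varepsilon$ |
|---|---|
| $I$, or an orthogonal projection of rank at least two | $1/3$ |
| $\operatorname{diag}(1,\frac12)$ on $\mathbb R^2$ | $1-1/\sqrt3$ |
| rank-one projection $e\otimes e$ | $1/2$ |
| reflection $2e\otimes e-I$ | $1/\sqrt3$ |

**Example 4.2.** Let $A=\operatorname{diag}(a,1)$ with $a>0$ small. With inertia $\varepsilon$ in the first coordinate, the dominant eigenvalue of (3.7) solves $(1+a)z^2-(1+\varepsilon)z+\varepsilon=0$. It equals $1-a/(1-\varepsilon)+O(a^2)$. The choice $\Theta=\frac13I$ gives $1-\frac32a+O(a^2)$, while $\Theta=\operatorname{diag}(\frac12,0)$ gives $1-2a+O(a^2)$. By Theorem 3.4, both choices converge for every monotone matrix.

**Example 4.3.** For general $\nu$, the restrictions in Theorems 3.1 and 3.2 cannot both be dropped. Let $\nu=\frac1{10}$ and $\Theta=\frac18e\otimes e$. Then $\operatorname{tr}_2g(\Theta)=\frac9{56}-\frac3{16}<0$. The mapping $S=-\frac9{11}I$ satisfies $(C_2)$. Along $e$, the characteristic polynomial $z^2+\frac{81}{88}z-\frac9{88}$ is negative at $z=-1$. It therefore has a root below $-1$, and Algorithm 1 has unbounded sequences.

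## 5. APPLICATION TO THE PROJECTION-CONTRACTION STEP

In Algorithm 1 of [6], take $K=X$, $F=I$, $\alpha_n=0$ and constant inertia without the safeguard. The result is an inertial form of the projection-contraction method [5]:

$$p_n=x_n+\varepsilon(Jx_n-Jx_{n-1}),\qquad v_n=p_n-\delta_nTp_n,\qquad x_{n+1}=p_n-\rho\vartheta_n\delta_nTv_n. \tag{5.1}$$

Here $\rho\in(0,2)$ and $\vartheta_n=\langle Tp_n,Tv_n\rangle/\|Tv_n\|^2$, with $\vartheta_n=0$ if $Tv_n=0$.

**Corollary 5.1.** *Let $J$ be linear and self-adjoint with $\|J\|\le1$. Let $0<\varepsilon<1$ and $\nu=(2-\rho)/\rho$.*

*(i) If $\operatorname{tr}_2g(\varepsilon J)<0$, there is $\ell_1=\ell_1(\varepsilon J,\rho)>0$ with the following property. If $T$ is monotone and $L$-Lipschitz, $T$ has a zero, and $\delta_n\to\delta\in(0,\ell_1/L]$, then (5.1) converges weakly to a zero of $T$.*

*(ii) If $\operatorname{tr}_2g(\varepsilon J)>0$, there is a skew-adjoint $T$ of rank two for which (5.1) has an unbounded solution for every sufficiently small constant step.*

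*Proof.* Let $S_n$ send $p_n$ to $x_{n+1}$, and suppose that $0<\delta_nL<1$. The vector $\vartheta Tv$ is the projection of $Tp$ onto the span of $Tv$. Hence
$$\|\vartheta Tv-Tp\|\le\|Tv-Tp\|\le\delta_nL\|Tp\| .$$
These bounds show that $\vartheta\ge0$ and that $S_n$ is continuous. If $Tz=0$, monotonicity gives $\langle Tv,p-z\rangle\ge\langle Tv,p-v\rangle$. Therefore

$$\|S_np-z\|^2\le\|p-z\|^2-\nu\|p-S_np\|^2,$$

with equality when $T$ is skew-adjoint.

For (i), take $\ell$ from Theorem 3.2, $\ell_1=\ell/2$ and $A=\rho\delta T$. Then $A$ is $\ell$-Lipschitz, and
$$\|p-S_np-Ap\|\le\big(|\delta_n/\delta-1|+\delta_n^2L/\delta\big)\|Ap\| .$$
So $(C_3)$ holds for all large $n$, and Theorem 3.2 applies to a tail of the sequence. For (ii), take $T=A_0$ and $\omega=\rho\delta$ in Theorem 3.3. □

**Remark 5.1.** The adaptive steps of [6] converge to a positive limit not exceeding $\delta_1+\sum\gamma_n$, where $\gamma_n$ are their permitted increments [6, Lemma 3.7]. They satisfy the step condition in (i) when this bound is at most $\ell_1/L$.

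## 6. CONCLUSIONS

For monotone problems, a self-adjoint operator in the inertial term can carry more than the classical constant inertia in one direction, and never in two. The sign of $\operatorname{tr}_2g(\Theta)$, when it is nonzero, decides convergence for all $\nu$-firmly nonexpansive mappings with a fixed point if $\|\Theta\|\le\varepsilon_\nu^*$. It does so for every $\|\Theta\|<1$ if the steps are small enough. For resolvents of monotone matrices the characterization is complete.

We have not decided whether (1.1) alone suffices for all maximal monotone operators. In particular, we do not know whether rank-one inertia is safe for all of them up to $1/2$. The nonlinear case of equality and the addition of a viscosity term also remain open.
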